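\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\df}{\mathrm d}
\newcommand{\prt}{\partial}
\newcommand{\vk}{\varkappa}
\let\leq\leqslant
\let\geq\geqslant

\title{Phase transitions of the likelihood for a L\'evy driven SDE\\
with slowly varying jump intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\itshape
The scalar equation $\df X_t=a_\theta(X_t)\df t+\df Z_t$ is observed $n$ times
with a step $h\to0$, on a fixed interval or in an ergodic regime. The drift is
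smooth and depends on $\theta$ in a non-degenerate way. The noise has L\'evy
density $c_\pm k(|u|)/|u|$, where $k$ is smooth, monotone, rapidly decaying at
infinity, and slowly varying and unbounded at zero. We find the normalization
and the limit of the likelihood ratio. The limit is governed by an explicit
index $\beta\in[0,2]$ which depends on the noise and on the sampling. For
two-sided noise it is Poissonian if $\beta<1$, and is generated by a fractional
Brownian motion with Hurst index $\beta/2$ if $1\leq\beta<2$. For one-sided noise
it is Poissonian for all $\beta<2$. Local asymptotic (mixed) normality holds if
and only if $\beta=2$. For two-sided noise with $k(u)=2\log(1/u)$ near zero, the
transitions occur at $h\log n=1/4$ and $h\log n=5/8$; at the second point exactly
one half of the Fisher information survives in the limit. If $\beta>0$, then under
identifiability and a log-concavity condition on the L\'evy tail the posterior
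mean attains the optimal rate and the optimal averaged truncated quadratic risk.

\smallskip
Key words: likelihood function, SDE, L\'evy process, LAN, non-regular
statistical experiment.
\end{abstract}

\section*{Introduction}

Consider a real L\'evy process which is the sum of its jumps,
$Z_t=\sum_{s\leq t}\Delta Z_s$, with L\'evy measure
$$
\mu(\df u)=c_\pm\frac{k(|u|)}{|u|}\,\df u,\quad \pm u>0,\qquad
c_+>0,\quad c_-\geq0,\quad c_++c_-=1.
$$
The noise is called \emph{one-sided} if $c_-=0$ and \emph{two-sided} otherwise.
Throughout the paper the function $k$ is subject to the following conditions:
\begin{itemize}
\item[\textbf{K.} (i)] $k\in C^2(0,\infty)$ is positive and non-increasing;
\item[(ii)] $k,k',k''$ decay at infinity faster than any power;
\item[(iii)] $uk'(u)/k(u)\to0$ and $u^2k''(u)=O(k(u))$ as $u\to0$;
\item[(iv)] $k(0+)=\infty$.
\end{itemize}
The statistical model is
\begin{equation}\label{sde}
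\df X_t=a_\theta(X_t)\df t+\df Z_t,\qquad\theta\in\Theta,
\end{equation}
where $X_0$ is a fixed number and $\Theta$ is a bounded open interval. We always
assume that $a\in C^4(\R^2)$, and that each derivative of $a$ of order at most
four which involves $x$ is bounded in $x$, locally uniformly in $\theta$. The
observations are $X_h,X_{2h},\dots,X_{nh}$.

A two-sided noise of this kind satisfies the conditions \textbf{H} of Ivanenko
\cite{Iv} and Ivanenko and Kulik \cite{IK1}, who represented the first two
derivatives of the log-likelihood by means of the Malliavin calculus. A special
feature of those conditions is that $\mu\{|u|>\eps\}$ only has to grow faster
than $\log(1/\eps)$. In \cite{IK2} the representations were used to prove local
asymptotic normality (LAN) at every \emph{fixed} step $h$, for a dissipative
drift and non-zero information. For $h\to0$, LAN and its mixed version LAMN were
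obtained for locally stable noise in \cite{IKM,CG,CGN}, and estimators for such
noise were constructed in \cite{M19,KM}. These works rely on a stable limit of
the rescaled increments. Under \textbf{K} the Blumenthal--Getoor index is zero,
and there is no such limit.

The purpose of this paper is to describe the high-frequency asymptotics in this
case. It turns out that the transition density is twice differentiable and the
Fisher information is finite, and yet LAN can fail at every rate. The information
is carried by rare steps during which all jumps are extremely small. The answer
depends on how far into these rare events a sample of size $n$ reaches.

The non-Gaussian and fractional limits which appear are those of i.i.d.\ location
models with a fixed power singularity of the density; see Prakasa Rao \cite{PR}
and Ibragimov and Has'minskii \cite[Chapter VI]{IH}. Self-decomposable laws with
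$k(0+)<\infty$, such as gamma laws, have singularities of this kind \cite{SY}. In
our model the singularity emerges only in the limit, and its exponent is selected
by the sampling. The mechanism, including the loss of one half at the critical
point, resembles the one known for the random energy model and for sums of random
exponentials \cite{BKL,BBM}.

\section{Main results}

Let $h=h_n\to0$ and $\liminf nh>0$. We write $\P^\theta,\E^\theta$ when the true
parameter is $\theta$, and $p^\theta(x,y)$ for the transition density over time
$h$. Put $\dot a(x)=\prt_\theta a_\theta(x)$ and $w=w(x)=1+|x|$. Euler's constant
is denoted by $\gamma$.

The rate is expressed through the following functions of $s\in\R$, whose
dependence on $h$ is suppressed:
\begin{gather*}
\Lambda(s)=\mu\{|u|>e^{-s}\},\qquad \alpha(s)=h\Lambda'(s)=hk(e^{-s}),\qquad
F(s)=e^{-h\Lambda(s)},\\
D(s)=e^sF(s),\qquad
B(s)=\begin{cases}D(s)&\text{(one-sided)},\\
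\int_{-\infty}^sD(r)\df r&\text{(two-sided)},\end{cases}
\qquad m(s)=\frac{F(s)D(s)}{B(s)},\\
J(s)=\int_{-\infty}^se^{2r}m(r)\df r,\qquad G(s)=e^{-2s}J(s),\qquad
\beta(s)=-\frac{G'(s)}{G(s)}=2-\frac{m(s)}{G(s)}.
\end{gather*}
Here $F(s)$ is the probability that no jump exceeds $e^{-s}$ during one step. We
shall see that $G(s)$ is the order of the squared Hellinger distance created by a
shift of size $e^{-s}$. Since $\Lambda$ is convex, $m$ decreases from $1$ to $0$
and $G$ decreases from $1/2$ to $0$. For $n\geq3$ define
\begin{equation}\label{rate}
nG(s_n)=1,\qquad \rho_n=h^{-1}e^{-s_n}=\big(nh^2J(s_n)\big)^{-1/2},\qquad
\beta_n=\beta(s_n)\in(0,2).
\end{equation}

We use the following condition on the sampling at the point $\theta$.
\begin{itemize}
\item[\textbf{S.}] For every continuous $g$ with $g/w^2$ bounded,
$$
\frac1n\sum_{j=1}^ng(X_{(j-1)h})\to\int g\,\df\vk
\quad\text{in $\P^\theta$-probability}.
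$$
Here either $\vk$ is a non-random law with finite second moment, or $nh=T$ is
fixed and $\vk$ is the normalized occupation measure of $X$ on $[0,T]$. Moreover,
$\vk\{\dot a=0\}=0$ a.s.
\end{itemize}
For $nh=T$ this holds as soon as $\dot a\neq0$ Lebesgue-a.e. For $nh\to\infty$ the
convergence holds, with the invariant law $\vk$, if $X$ obeys the ergodic theorem
and has bounded third moments; see \cite{M07} for sufficient conditions. The drift
$a_\theta(x)=-\theta x$, $\theta>0$, is an example in both regimes.

Let
$$
L_n(u)=\prod_{j=1}^n
\frac{p^{\theta+\rho_nu}(X_{(j-1)h},X_{jh})}{p^{\theta}(X_{(j-1)h},X_{jh})}.
$$
We define its possible limits $L^\beta$, $\beta\in[0,2]$, conditionally on $\vk$.
Put
\begin{equation}\label{K}
K_\alpha(y)=\begin{cases}
e^{-\gamma\alpha}\,y^{\alpha-1}1_{y>0}/\Gamma(\alpha)&\text{(one-sided, $\alpha>0$)},\\
\pi^{-1}e^{-\gamma\alpha}\Gamma(1-\alpha)\sin(\pi\alpha c_\pm)|y|^{\alpha-1},
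\ \ \pm y>0&\text{(two-sided, $0<\alpha<1$)}.\end{cases}
\end{equation}

\emph{The Poisson phase} consists of $\beta<2$ for one-sided noise and of
$\beta<1$ for two-sided noise. For $\beta>0$ let $\nu_\beta$ be the measure with
density $(2-\beta)K_\beta$ or $\frac{2-\beta}{1-\beta}K_\beta$, respectively. Let
$\nu_0$ be the point mass $2$ at the origin. Denote by $\Pi_u$ the law of the
Poisson point process on $\R^2$ with intensity
$\vk(\df x)\nu_\beta(\df y-u\dot a(x))$. Then $L^\beta(u)$ is the density with
respect to $\Pi_0$ of the absolutely continuous part of $\Pi_u$, considered under
$\Pi_0$.

\emph{The Gaussian phase} consists of the remaining values of $\beta$. There
$$
L^\beta(u)=\exp\Big\{\sqrt{\mathcal I_\beta}\,W_{\beta/2}(u)
-\tfrac12\mathcal I_\beta|u|^\beta\Big\},\qquad
\mathcal I_\beta=d_\beta\int|\dot a|^\beta\df\vk,
$$
where $W_H$ is a standard fractional Brownian motion on $\R$ independent of $X$.
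In particular, $W_1(u)=uW_1(1)$. The constants are
$$
d_\beta=\frac{\pi(2-\beta)e^{-\gamma\beta}}
{\sin(\pi c_+)\Gamma(\beta+1)\sin(\pi\beta/2)}\quad(1\leq\beta<2),\qquad
d_2=\begin{cases}e^{-2\gamma}&\text{(one-sided)},\\
e^{-2\gamma}/\sin(\pi c_+)&\text{(two-sided)}.\end{cases}
$$

We say that LAMN holds with a rate $\rho_n'\to0$ if the likelihood ratio built
with this rate converges in finite-dimensional distributions to
$\exp\{u\sqrt{\mathcal I}\,W_1(1)-u^2\mathcal I/2\}$, where $0<\mathcal I<\infty$
is independent of $W_1(1)$. LAN is the case of non-random $\mathcal I$.

\begin{thm}\label{T1}
Let \textbf{S} hold at $\theta$.

1. If $\beta_n\to\beta$, then the finite-dimensional distributions of $L_n$ under
$\P^\theta$ converge to those of $L^\beta$. For $nh=T$ the convergence is stable.

2. LAMN holds with some rate if and only if $\beta_n\to2$. It then holds with the
rate $\rho_n$ and the information $\mathcal I_2$, and it is LAN if $\vk$ is
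non-random.
\end{thm}

Next we compare $\rho_n$ with the scale suggested by the Fisher information
$I_h(x)=\int(\prt_\theta p^\theta)^2/p^\theta\,\df y$. Put $\alpha_*=2$ for
one-sided noise and $\alpha_*=3/2$ for two-sided noise.

\begin{thm}\label{T2}
One has $J(\infty)<\infty$ and, uniformly in $x$,
$$
I_h(x)=h^2J(\infty)\big(d_2\,\dot a(x)^2+o(1)w(x)^2\big).
$$
Hence under \textbf{S}, with $e_n=J(s_n)/J(\infty)$,
$$
e_n\cdot\rho_n^2\sum_{j=1}^nI_h(X_{(j-1)h})\to\mathcal I_2
\quad\text{in probability}.
$$
Moreover, $e_n\to0$ if $\limsup\beta_n<2$, and $e_n\to1$ if
$\liminf\alpha(s_n)>\alpha_*$.
\end{thm}

Thus even when LAN holds, the limit retains only the fraction $e_n$ of the Fisher
information.

\begin{cor}\label{C1}
1. Let $k(u)=2\log(1/u)$ for small $u$, and let $h\log n\to c\in[0,\infty]$. For
one-sided noise $\beta_n\to\min\{2\sqrt c,2\}$. For two-sided noise
$$
\beta_n\to\begin{cases}
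2\sqrt c,&c<1/4\quad\text{(Poisson limit)},\\
\sqrt{8c-1},&1/4\leq c<5/8\quad\text{(fractional Brownian limit)},\\
2,&c\geq5/8\quad\text{(normal limit)}.\end{cases}
$$
In the two-sided case $J(\infty)\sim2^{-1/2}e^{7/(8h)}$, and
$$
h\log n=\tfrac58+z\sqrt h+o(\sqrt h)\quad\text{implies}\quad
e_n\to\frac1{\sqrt{2\pi}}\int_{-\infty}^ze^{-t^2/2}\df t.
$$

2. Let the noise be two-sided, $\Lambda(s)=e^{q\sqrt s}$ for large $s$ with $q>0$,
and $nh=T$. Then $\beta_n$ converges. Its limit lies in $(0,1)$ if $q^2<2$, lies
in $[1,2)$ if $2\leq q^2<4-2\log\frac32$, and equals $2$ otherwise.
\end{cor}

The last theorem shows that $\rho_n$ is the true rate of estimation. Let
$\tilde\theta_n$ be the posterior mean for the uniform prior on $\Theta$.

\begin{thm}\label{T3}
Let $\beta_n\to\beta>0$, and let $\log\Lambda$ be concave near $+\infty$. Suppose
that at every $\theta\in\Theta$ condition \textbf{S} holds and, a.s.,
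$\vk\{a_{\theta'}\neq a_\theta\}>0$ for all
$\theta'\in\overline\Theta\setminus\{\theta\}$. Then, under $\P^\theta$,
$$
\rho_n^{-1}(\tilde\theta_n-\theta)\Rightarrow
\zeta_\theta=\frac{\int uL^\beta(u)\df u}{\int L^\beta(u)\df u}.
$$
For arbitrary estimators $T_n$ and every non-empty open interval
$U\subset\Theta$,
\begin{equation}\label{opt}
\lim_{N\to\infty}\liminf_{n\to\infty}\int_U
\E^\theta\min\big\{\rho_n^{-2}(T_n-\theta)^2,N\big\}\df\theta
\geq\int_U\E\zeta_\theta^2\,\df\theta>0,
\end{equation}
and the first inequality is an equality for $T_n=\tilde\theta_n$.
\end{thm}

\begin{rem}
Both examples of Corollary \ref{C1} satisfy the concavity assumption. In the
first one, with two-sided noise and $c=1/4$, the optimal rate is
$\rho_n=n^{-2+o(1)}$, whereas the Fisher information suggests $n^{-9/4+o(1)}$.
\end{rem}

\begin{rem}
For $\beta=0$ the limit is degenerate: all $L^0(u)$, $u\neq0$, equal the indicator
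of one event of probability $e^{-2}$. We make no claim about estimators in that
case, and none about the maximum likelihood estimator in any phase.
\end{rem}

\section{Proof of Theorem \ref{T1}}

Below, $h$ is small enough, and $C,c>0$ denote constants which do not depend on
$h,x,\theta$. All limits are taken along arbitrary sequences with $h\to0$.

\subsection{The scale functions}

Put $b(\alpha)=\alpha$ for one-sided noise and $b(\alpha)=\max\{\alpha,2\alpha-1\}$
for two-sided noise, so that $b(\alpha_*)=2$. Let
$$
t_a=\min\{s:\alpha(s)=a\},\qquad\bar t=t_{\alpha_*+1/4}.
$$
The function $\alpha$ is non-decreasing. The ratio $\alpha'/\alpha$ does not depend
on $h$ and vanishes at $+\infty$. Therefore $t_a\to\infty$ and
$t_{a'}-t_a\to\infty$ for $0<a<a'$, and
\begin{equation}\label{potter}
k(\eps v)\leq Cv^{-1/2}k(\eps),\qquad0<\eps\leq1,\quad0<v\leq e.
\end{equation}
Since $\Lambda$ and $\Lambda'$ are $e^{o(s)}$, for every $N$
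\begin{equation}\label{poly}
\alpha\to0,\quad F\to1,\quad m\to1,\quad G\to\tfrac12
\qquad\text{uniformly on }s\leq N\log(1/h).
\end{equation}

\begin{lem}\label{L1}
1. Uniformly in $s\in\R$, $\beta(s)=\min\{b(\alpha(s)),2\}+o(1)$, and for two-sided
noise $D(s)/B(s)=(1-\alpha(s))_++o(1)$.

2. Let $s=s_h\leq\infty$ and $\eta>0$. If $\liminf\alpha(s)\geq1$, the set
$\{r:|\alpha(r)-1|<\eta\}$ carries a fraction $1-o(1)$ of the measure $D(r)\df r$
on $(-\infty,s)$. The same holds for $e^{2r}m(r)\df r$ with $\alpha_*$ in place
of $1$.

3. Fix $C_0,A,\eta>0$ and $p\geq0$, and put $Q=\alpha e^{C_0\alpha}$. If $s\geq0$
and $\alpha(s)\leq A$, then $Q(s+\tau)F(s+\tau)\leq C\alpha(s)F(s)e^\tau$ for
$\tau\geq0$. If also $\alpha(s)\geq(1+\eta)p$, then
\begin{equation}\label{tail}
\int_s^\infty Q(r)F(r)e^{p(r-s)}\df r\leq CF(s).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $(\log g)'=q(\alpha)+o(1)$ uniformly on $\R$, where $q$ is continuous
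and strictly decreasing with a zero $a_0>0$. Let $\alpha(s)\to a\in[0,\infty]$.
Then $\alpha(s-\tau)\to a$ for each $\tau\geq0$. The integral
$\int_0^\infty g(s-\tau)g(s)^{-1}\df\tau$ tends to $1/q(a)$ if $a<a_0$, by the
monotonicity of $\alpha$ and dominated convergence. Otherwise it tends to infinity
by Fatou's lemma. Thus, uniformly in $s$,
$$
g(s)\Big/\int_{-\infty}^sg=q(\alpha(s))_++o(1).
$$
In particular, $\int_{-\infty}^sg$ grows exponentially on the long interval
$[t_{a_0-\eta},t_{a_0-\eta/2}]$. Also, for $t=t_{a_0+\eta}$ we have
$\int_t^\infty g\leq Cg(t)=o(\int_{-\infty}^tg)$. These two facts give the
concentration near $\alpha=a_0$.

Apply this first to $g=D$, with $q=1-\alpha$. As $-(\log m)'$ equals $\alpha$ for
one-sided noise and $2\alpha-1+D/B$ for two-sided noise, we can next apply it to
$g=e^{2s}m$, with $q=2-b(\alpha)$. This proves 1 and 2.

For every $\eta'>0$ we have $C_0\alpha(r)\leq C+\eta'\int_s^r\alpha$, because
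$\alpha'/\alpha\to0$. Together with \eqref{potter} this gives the first bound in 3.
For small $\eta'$ it also bounds the integrand in \eqref{tail} by
$CF(s)\alpha(r)\exp\{-c\int_s^r\alpha\}$.
\end{proof}

\subsection{The transition density}

Let $\varphi_t^\theta(x)$ be the flow of $a_\theta$. For the solution started at
$x$, put $Y_t=X_t-\varphi_t^\theta(x)$ and $Y=Y_h$. Then
\begin{equation}\label{Y}
Y_t=\int_0^tA_s(Y_s)\df s+Z_t,\qquad
A_s(y)=a_\theta(\varphi^\theta_s+y)-a_\theta(\varphi^\theta_s).
\end{equation}
Denote
$$
S=\sum_{t\leq h}|\Delta Z_t|,\qquad
R=\Big(\sum_{t\leq h}|\Delta Z_t|^4\Big)^{1/4},\qquad
M=\max_{t\leq h}|\Delta Z_t|.
$$
Since $|A_s(y)|\leq C|y|$, we have $Y=\sum_{t\leq h}e^{O(h)}\Delta Z_t$. Hence
$|Y-Z_h|\leq ChS$, and $Y\geq cR$ for one-sided noise.

Fix a smooth $\chi\geq0$ supported in $(-1,1)$, with $\chi(0)>0$ and $\int\chi=1$.
We split the law of $Y$ according to the size of $R$. Let $f_r$ be the density of
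the measure $\E[\chi(r+\log R);Y\in\df y]$, and let $f_*$ be the density of the
integral of these measures over $r<0$. Their existence is shown in the next lemma.
Then $Y$ has the density $f=f^\theta$ given by
$$
f=f_*+\int_0^\infty f_r\,\df r,\qquad\text{and}\qquad
p^\theta(x,y)=f^\theta\big(y-\varphi_h^\theta(x)\big).
$$

\begin{lem}\label{L2}
1. With a suitable $C_0$ in the definition of $Q$, for $r\geq0$ and $l+i\leq2$,
$$
|\prt_y^l\prt_\theta^if_r(y)|\leq Cw^iQ(r)D(r)e^{lr}\exp\{-|y|e^r\},\qquad
|\prt_y^l\prt_\theta^if_*(y)|\leq\frac{Chw^i}{1+y^2}.
$$
For one-sided noise, $f_r(y)=0$ if $y<ce^{-r}$, and $f_*(y)=0$ if $y<c$.

2. If $\alpha(r)\to\alpha\in(0,\infty)$, then $f_r(e^{-r}y)/D(r)\to K^0_\alpha(y)$
together with the first derivative in $y$, uniformly in $y,x,\theta$. The limit
depends only on $\alpha$ and $c_\pm$. For two-sided noise $K_\alpha^0(0)>0$.
\end{lem}

\begin{proof}
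Put $\eps=e^{-r}$. Let $\eps T_t(v)$ be the value of $Y$ after a jump $\eps v$ is
added to $Z$ at time $t$. We have $|\prt_\theta^i\varphi|\leq Cw^i$ for $i\leq3$.
Hence $|\prt_y^l\prt_\theta^iA|\leq Cw^i$ for $l\geq1$, $l+i\leq4$, and
$|\prt_\theta^iA(y)|\leq Cw^i|y|$ for $i\leq3$. The function $A(\eps y)/\eps$
obeys the same bounds. Differentiating \eqref{Y} and using Gronwall's lemma, we
see that $T_t$ is a diffeomorphism of $\R$ with $T_t'=e^{O(h)}$, and
$$
|\prt_v^l\prt_\theta^iT_t(v)|\leq Cw^i(1+|v|+S/\eps)^3,\qquad l+i\leq3.
$$

Insert $1=\sum_{t\leq h}|\Delta Z_t|^4/R^4$ in the definition of $f_r$, apply the
Mecke formula \cite[Theorem 4.1]{LP}, and change the variable $v$ to $y=T_t(v)$.
This gives
\begin{equation}\label{mecke}
\eps f_r(\eps y)=\frac{\alpha(r)}h\int_0^h\E\left[
\frac{q_\eps(v)\,\omega(R^4/\eps^4+v^4)}{T_t'(v)}\bigg|_{v=T_t^{-1}(y)}\right]\df t,
\end{equation}
where $\omega(z)=z^{-1}\chi(\frac14\log z)$ and
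$q_\eps(v)=c_\pm|v|^3k(\eps|v|)/k(\eps)$. By \textbf{K} and \eqref{potter}, the
functions $q_\eps$ are bounded in $C^2[-e,e]$.

The integrand vanishes unless $|v|\leq e$ and $M\leq e\eps$, and in that case
$|y|\leq C(1+S/\eps)$. Its derivatives in $(y,\theta)$ of order at most two are
therefore bounded by $Cw^ie^{-|y|}e^{CS/\eps}1_{M\leq e\eps}$. By \eqref{potter},
$$
\E[e^{CS/\eps};M\leq e\eps]
=F(r-1)\exp\Big\{h\int_0^e(e^{Cv}-1)k(\eps v)\frac{\df v}v\Big\}
\leq F(r)e^{C_0\alpha(r)}.
$$
This proves the bound for $f_r$.

For $f_*$, use \eqref{mecke} with $\eps=1$ and with $\omega(z)$ replaced by
$z^{-1}\int_{-\infty}^0\chi(r+\frac14\log z)\df r$, which has bounded derivatives.
The function $q_1$ and its two derivatives decay faster than any power,
$|y|\leq C(S+|v|)$, and all moments of $S$ are bounded. The bound for $f_*$
follows. The statement on supports follows from $Y\geq cR$.

To prove 2, condition on $M\leq e\eps$ and note that $F(r-1)/F(r)\to e^\alpha$. By
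\eqref{potter}, $S/\eps$ is then tight, and $(Z_h/\eps,R^4/\eps^4)$ converges in
law to $(\Sigma_1,\Sigma_4)$. Here $\Sigma_l$ is the sum of the $l$-th powers of the
points of a Poisson process on $[-e,e]$ with intensity $\alpha c_\pm\df v/|v|$.
Further, $q_\eps(v)\to q_0(v)=c_\pm|v|^3$ uniformly on $[-e,e]$, and
$T_t^{-1}(y)-(y-Z_h/\eps)\to0$ in probability. Thus \eqref{mecke} yields the
pointwise limit
$$
K_\alpha^0(y)=\alpha e^\alpha\,
\E\big[q_0(y-\Sigma_1)\,\omega(\Sigma_4+(y-\Sigma_1)^4)\big].
$$
The bounds of part 1 upgrade this to uniform convergence in $C^1$. With positive
probability the Poisson process has one point close to $2^{-1/4}$ and the other
points have a small total size. Hence $K^0_\alpha(0)>0$ if $c_->0$.
\end{proof}

By \eqref{tail}, $f$ is $C^2$ in $(y,\theta)$. Second derivatives control the
information through a local form of Glaeser's inequality \cite{Gl}. Namely, if
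$0\leq g\leq N$ and $|g''|\leq N\eps^{-2}$ on $[y-\eps,y+\eps]$, then
\begin{equation}\label{gl}
g'(y)^2\leq3N\eps^{-2}g(y).
\end{equation}
This follows from Taylor's formula at the points $y\pm\eps\sqrt{g(y)/N}$.

\begin{lem}\label{L3}
Fix $N\geq1$, and let $0\leq s\leq\bar t$ and $\delta=e^{-s}$.

1. One has $|f'(\pm\delta)|\leq Ce^sD(s)$ and
$(f'^2/f)(\pm\delta)\leq Ce^{3s}m(s)$. Moreover,
$$
\int_{|y|\geq1}\frac{f'^2}f\leq C,\qquad
\int_{|y|\leq e^{-\bar t}}\frac{f'^2}f\leq Ce^{2\bar t}m(\bar t),\qquad
\int_\R\frac{(\prt_\theta f)^2}f\leq Cw^2.
$$

2. $\P(|Y|\leq\delta/N)\geq F(s)(1-C\alpha(s))$ and
$\P(|Y|\leq\delta)\leq F(s-1)+C\alpha(s)\delta B(s)$.

3. Let the noise be two-sided and $\alpha(s)\geq3/4$. Then $f\geq cB(s)$ on
$[-N\delta,N\delta]$, and the functions
$z\mapsto\big(f(\delta(z-v))-f(\delta z)\big)/D(s)$, $|v|\leq N$, are bounded in
$L_3(-N,N)$.
\end{lem}

\begin{proof}
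Write $f=f^<+f^>$ with $f^>=\int_s^\infty f_r\df r$. For $|y|\leq2N\delta$,
\begin{equation}\label{pt}
f^<(y)\leq C\alpha(s)B(s),\qquad|\prt_y^lf^<(y)|\leq Ce^{ls}D(s),\quad l=1,2.
\end{equation}
Indeed, for one-sided noise only $r\geq s-C$ contribute, and $f_*$ contributes only
if $s\leq C$. For two-sided noise Lemma \ref{L2} gives the bound
$C\alpha(s)\int_{-\infty}^se^{lr}D(r)\df r$, and for $l\geq1$ the logarithmic
derivative of this integrand is at least $1/4$. By part 3 of Lemma \ref{L1}, $f^>$
satisfies \eqref{pt} for $|y|\geq\delta/2$. In the same way
$|f^{(l)}(y)|\leq C/(1+y^2)$ for $|y|\geq1/2$.

The mass of $f^>$ is at most $\P(M\leq e\delta)=F(s-1)$. Together with \eqref{pt}
this gives the upper bound in 2. The lower bound follows from $|Y|\leq CS$ and
$\E[S\,|\,M\leq\delta]\leq C\alpha(s)\delta$.

Let us prove 3. By part 2 of Lemma \ref{L2} and compactness, $f_r(y)\geq cD(r)$
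whenever $|y|\leq ce^{-r}$ and $1/2\leq\alpha(r)\leq2$. Hence
$f\geq c\,(B(s-C)-B(t_{1/2}))$ on $[-N\delta,N\delta]$. This is at least $cB(s)$,
because $1-\alpha\leq(\log B)'\leq1$ and $t_{3/4}-t_{1/2}\to\infty$. The increments
of $f^<$ are controlled by \eqref{pt}. By Minkowski's inequality and \eqref{tail},
$$
\|f^>(\delta\,\cdot)\|_{L_3}\leq Ce^s\int_s^\infty Q(r)F(r)e^{2(r-s)/3}\df r
\leq CD(s).
$$

It remains to prove the information bounds in 1. Note that
$e^{3s}m=e^{2s}D^2/B$. If the noise is one-sided or $\alpha(s)\leq3/4$, then
$B\asymp D$, and the bound at $\pm\delta$ follows from \eqref{pt} and \eqref{gl}.
Otherwise it follows from \eqref{pt} and part 3. The integral over $|y|\geq1$ is
estimated by \eqref{gl}.

For the integral near zero take $s=\bar t$. For two-sided noise, \eqref{pt} and
\eqref{tail} with $p=3/2$ give $\|f'\|_{L_2(-\delta,\delta)}\leq Ce^{3s/2}F(s)$,
and we use part 3. For one-sided noise, \eqref{gl} gives
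$\int f_r'^2/f_r\leq CQ(r)F(r)e^{2r}$. On $(-\delta,\delta)$ we have
$f'^2/f\leq\int_{s-C}^\infty(f_r'^2/f_r)\df r$ by the Cauchy inequality, and
\eqref{tail} applies with $p=2$.

Finally, \eqref{gl} in the variable $\theta$, with $\eps=1/w$, gives
$\int(\prt_\theta f_r)^2/f_r\leq Cw^2Q(r)F(r)$ and
$\int(\prt_\theta f_*)^2/f_*\leq Cw^2$. We conclude by the Cauchy inequality and
\eqref{tail} with $p=s=0$.
\end{proof}

Two consequences will be used repeatedly:
\begin{align}
&\int_{|y|\geq\delta}f'^2/f\leq CJ(s)\quad(s\geq0),\qquad
\int_\R f'^2/f\leq CJ(\bar t),\label{outer}\\
&\int_{|y|\leq N\delta}\Big(\sqrt{f(y-\delta v)}-\sqrt{f(y)}\Big)^2\df y\leq Cm(s)
\qquad(|v|\leq N,\ \log2N\leq s\leq\bar t).\label{inner}
\end{align}
Here \eqref{inner} follows from part 2 if the noise is one-sided or
$\alpha(s)\leq3/4$, and from part 3 otherwise. As $m\leq2G$, we obtain
$\int(\sqrt{f(y\pm e^{-s})}-\sqrt{f(y)})^2\df y\leq CG(s)$ for all $s$. For $s$
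bounded above this is trivial by \eqref{poly}.

Next, $\prt_\theta\varphi_h^\theta(x)=h(\dot a(x)+O(hw))$. Also
$G(s-\tau)\leq e^{2\tau}G(s)$ for $\tau\geq0$, and $h^2J(s)\geq c$ for
$s\geq\log(1/h)-C$. Using the bound on $\prt_\theta f$ as well, we get for
$\theta\neq\theta'$ in $\overline\Theta$
\begin{equation}\label{H}
H^2(\theta,\theta';x):=\int\Big(\sqrt{p^{\theta'}(x,y)}-\sqrt{p^\theta(x,y)}\Big)^2\df y
\leq Cw^2G\Big(\log\frac1{h|\theta'-\theta|}\Big).
\end{equation}

\begin{lem}\label{L4}
Let $\alpha(s)\to\alpha\in(0,\infty)$, where $\alpha<2$ for two-sided noise, and put
$g(y)=f(e^{-s}y)/D(s)$. The following limits are locally uniform in $y\neq0$ and
uniform in $x,\theta$.

1. In the cases listed in \eqref{K}, $g\to K_\alpha$ and $g'\to K_\alpha'$.

2. For two-sided noise, $g-g(1)\to K_\alpha-K_\alpha(1)$ and $g'\to K'_\alpha$,
where for $\alpha\geq1$ this defines $K_\alpha$ up to an additive constant. One has
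\begin{gather}
K_\alpha'(y)=\mp\pi^{-1}e^{-\gamma\alpha}\Gamma(2-\alpha)\sin(\pi\alpha c_\pm)
|y|^{\alpha-2},\qquad\pm y>0,\label{Kd}\\
\int\big(K_\alpha(y-v)-K_\alpha(y)\big)^2\df y=
\frac{e^{-2\gamma\alpha}|v|^{2\alpha-1}}{\Gamma(2\alpha)\sin\pi(\alpha-\frac12)},
\qquad1\leq\alpha<\tfrac32.\label{KL2}
\end{gather}

3. For two-sided noise and $1\leq\alpha\leq3/2$,
$f(e^{-s}y)/B(s)\to b_0:=\pi^{-1}e^{-\gamma}\sin(\pi c_+)$.
\end{lem}

\begin{proof}
By Lemma \ref{L2},
$f_{s+\tau}(e^{-s}y)/D(s)\to e^{(1-\alpha)\tau}K_\alpha^0(e^\tau y)$ in $C^1$ for
each $\tau$. We integrate over $\tau>-s$ by dominated convergence. For $\tau>0$ the
functions and their derivatives are at most $Ce^{3\tau}\exp\{-|y|e^\tau\}$. For
$\tau<0$ the functions are at most $Ce^{(1-\alpha(s))\tau}$, and their derivatives
and increments are at most $Ce^{(2-\alpha(s))\tau}$. For one-sided noise they vanish
when $\tau<-C$. The term $f_*$ is negligible by the same estimates at $\tau=-s$.
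Thus the limits in 1 and 2 exist and depend only on $\alpha$ and $c_\pm$. Since they
exist along every admissible sequence, they are continuous in $\alpha$.

To identify them, note that the argument also applies, as $s\to\infty$, to the model
with $a=0$, $h=1$ and $k(u)=\alpha e^{-u}$, and gives the same limits. Indeed,
\textbf{K} (iv) was not used in it, and $h\to0$ served only to remove the drift and
to force $s\to\infty$. In this model $Y$ is the difference of independent gamma
variables with shapes $\alpha c_\pm$, and $F(s)\sim e^{\gamma\alpha-\alpha s}$. So
\eqref{K} is immediate for one-sided noise. For two-sided noise it follows from
$$
\frac1{\Gamma(\alpha c_+)\Gamma(\alpha c_-)}
\int_0^\infty(y+t)^{\alpha c_+-1}t^{\alpha c_--1}\df t
=\frac{\Gamma(1-\alpha)\sin(\pi\alpha c_+)}\pi\,y^{\alpha-1},\qquad y>0,
$$
and the symmetric formula for $y<0$.

The Fourier transform of $g$ in this model is
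$$
(1+o(1))\,e^{-\gamma\alpha}(e^{-s}-i\xi)^{-\alpha c_+}(e^{-s}+i\xi)^{-\alpha c_-}.
$$
For $1\leq\alpha<3/2$ the increments of $g$ therefore converge in $L_2$. By
Plancherel's formula the left-hand side of \eqref{KL2} equals
$(2\pi)^{-1}e^{-2\gamma\alpha}\int|e^{i\xi v}-1|^2|\xi|^{-2\alpha}\df\xi$, which is
the right-hand side.

For $1<\alpha<2$, Lemma \ref{L2} shows in this model that $g$ is absolutely
continuous and $|g'(y)|\leq C(1+|y|^{\alpha-2})$. Hence $K'_\alpha$ has the Fourier
transform $e^{-\gamma\alpha}(-i\xi)^{1-\alpha c_+}(i\xi)^{-\alpha c_-}$. Since
$|y|^{\alpha-2}1_{\pm y>0}$ has the transform
$\Gamma(\alpha-1)(\mp i\xi)^{1-\alpha}$, we get \eqref{Kd}. For $\alpha<1$ it
follows from \eqref{K}, and for $\alpha=1$ by continuity.

To prove 3, integrate $\frac{\df}{\df r}f(\pm e^{-r})$ over $[0,s]$. This derivative
is $O(D(r))$ by Lemma \ref{L3}. By \eqref{Kd} it equals $(b_0+o(1))D(r)$ where
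$\alpha(r)\to1$. As $f(\pm1)=O(1)$ and $B(s)\to\infty$, part 2 of Lemma \ref{L1}
gives $f(\pm e^{-s})\sim b_0B(s)$. Finally, $B(s+\tau)\sim B(s)$ for bounded $\tau$,
because $D/B\to0$.
\end{proof}

\subsection{Hellinger transforms}

Fix distinct $u_0=0,u_1,\dots,u_l$ with $l\geq1$, and weights $\lambda_i>0$ with
$\sum_{i=0}^l\lambda_i=1$. For $z\in[0,\infty)^{l+1}$ put
$$
\Phi(z)=\sum_i\lambda_iz_i-\prod_iz_i^{\lambda_i},\qquad
V(z)=\sum_i(\sqrt{z_i}-\sqrt{z_0})^2.
$$
Then $0\leq\Phi\leq CV$, and
\begin{gather}
\Phi(z)=\frac{1+o(1)}{4z_0}\sum_{i,j}\lambda_i\lambda_j(z_i-z_j)^2
\quad\text{when all }z_i/z_0\to1,\label{taylor}\\
|\Phi(z)-\Phi(z')|\leq\eta V(z)+C_\eta\sum_i\big(\sqrt{z_i}-\sqrt{z_i'}\big)^2
\quad\text{for every }\eta>0.\label{cont}
\end{gather}
To check \eqref{cont}, note that it follows from $\Phi\leq CV$ unless the last sum is
a small multiple of $V(z)$. In that case normalize $\sum z_i=1$, and use Taylor's
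formula near the diagonal and uniform continuity away from it.

For a vector $v$ with distinct coordinates define
$$
\Psi_\beta(v)=\begin{cases}
\int\Phi\big((\nu_\beta(y-v_i))_i\big)\df y&\text{in the Poisson phase with }\beta>0,\\
2&\text{if }\beta=0,\\
\frac14d_\beta\sum_{i,j}\lambda_i\lambda_j|v_i-v_j|^\beta&\text{in the Gaussian phase},
\end{cases}
$$
where $\nu_\beta(y)$ is the density of $\nu_\beta$. Clearly $\Psi_\beta>0$. The
standard formulas for Poisson and Gaussian experiments \cite{LY} read
\begin{equation}\label{HT}
\E\Big[\prod_iL^\beta(u_i)^{\lambda_i}\Big|\vk\Big]=e^{-\overline\Psi},\qquad
\overline\Psi=\int\Psi_\beta\big(\dot a(x)u\big)\vk(\df x).
\end{equation}

\begin{prop}\label{P1}
Let $\rho\to0+$, $s=\log(1/(h\rho))$ and $\beta(s)\to\beta$. Put
$$
\psi(x)=1-\int\prod_ip^{\theta+\rho u_i}(x,y)^{\lambda_i}\df y.
$$
Then $\psi\leq Cw^2G(s)$, and $\psi(x)/G(s)\to\Psi_\beta(\dot a(x)u)$ locally
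uniformly on $\{\dot a\neq0\}$.
\end{prop}

\begin{proof}
We have $\psi=\int\Phi((p^{\theta+\rho u_i})_i)\df y$, so the bound follows from
\eqref{H}. Let $\delta=e^{-s}$, and let the starting points converge to $x$ with
$\dot a(x)\neq0$. Then $\varphi_h^{\theta+\rho u_i}-\varphi_h^\theta=\delta v_i^h$,
where $v_i^h\to v_i=\dot a(x)u_i$.

By Lemma \ref{L3}, the squared Hellinger distance between $f^{\theta+\rho u_i}$ and
$f^\theta$ is $O(\rho^2)$. By \eqref{poly}, $\rho^2/G(s)=1/(h^2J(s))\to0$. In view
of \eqref{cont} it suffices to prove that
$$
\frac1{G(s)}\int\phi(y)\df y\to\Psi_\beta(v),\qquad
\phi(y)=\Phi\big((f(y-\delta v_i^h))_i\big).
$$
By Lemma \ref{L1}, $G(s+\tau)/G(s)\to e^{-\beta\tau}$ and $m(s)/G(s)\to2-\beta$.

Suppose first that $\beta<2$. Then $\alpha(s)\to\alpha$, where $b(\alpha)=\beta$.
For large $N$, \eqref{outer} gives
$$
\limsup\frac1{G(s)}\int_{|y|>N\delta}\phi
\leq\limsup\frac{C\delta^2J(s-\log(N/2))}{G(s)}\leq CN^{\beta-2},
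$$
with $C$ independent of $N$. So we need only consider $y=\delta z$ with $|z|\leq N$.

\emph{The Poisson phase with $\beta>0$.} By Lemmas \ref{L1} and \ref{L4},
$\delta f(\delta z)/G(s)\to\nu_\beta(z)$ locally uniformly in $z\neq0$. By part 2 of
Lemma \ref{L3}, the upper limit of the mass of these functions on $|z|\leq\eta$ is
at most $C\eta^\beta$. Hence the convergence is in $L_1$ on bounded sets, and the
claim follows by H\"older's inequality.

\emph{The case $\beta=0$.} By part 2 of Lemma \ref{L3} and $F(s)/G(s)\to2$, the
measures $\delta f(\delta z)\df z/G(s)$ converge vaguely to $\nu_0$. The points $v_i$
are distinct, so the product term in $\Phi$ contributes $o(1)$ by H\"older's
inequality. The limit equals $2$.

\emph{Two-sided noise with $1\leq\beta<2$.} Here $\alpha=(\beta+1)/2$ and
$D(s)/B(s)\to0$. Since $\delta D^2/B=m$, Lemma \ref{L4} and \eqref{taylor} give
$$
\frac{\delta\phi(\delta z)}{G(s)}\to\frac{2-\beta}{4b_0}
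\sum_{i,j}\lambda_i\lambda_j\big(K_\alpha(z-v_i)-K_\alpha(z-v_j)\big)^2,
\qquad z\notin\{v_i\}.
$$
By part 3 of Lemma \ref{L3} the left-hand side is bounded in $L_{3/2}(-N,N)$. We may
therefore integrate, and \eqref{KL2} gives the constant $d_\beta$.

\emph{The case $\beta=2$.} Now $\liminf\alpha(s)\geq\alpha_*$, and
$J(s-\tau)\sim J(s)$ for fixed $\tau$. By Lemma \ref{L1} we can choose intervals
$[s',s'']$ with $s-s''\to\infty$, on which $\alpha\to\alpha_*$ uniformly, such that
$J(s')=o(J(s))$ and $J(s''-1)\sim J(s)$. For $y=\pm e^{-r}$ with $r\in[s',s'']$,
Lemma \ref{L4} gives, uniformly,
$$
f(y-\delta v_i^h)-f(y)=-\delta e^rD(r)\big(v_iK'_{\alpha_*}(\pm1)+o(1)\big).
$$
For two-sided noise $f(y)\sim b_0B(r)$, and
$K_{3/2}'(1)^2+K_{3/2}'(-1)^2=e^{-3\gamma}/\pi$ by \eqref{Kd}. For one-sided noise
only $y>0$ contributes; there $f(y)\sim e^{-2\gamma}B(r)$, and
$K_2'(1)=e^{-2\gamma}$. In both cases \eqref{taylor} yields
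$$
\int_{e^{-s''}\leq|y|\leq e^{-s'}}\phi
\sim\Psi_2(v)\,\delta^2\int_{s'}^{s''}e^{2r}m(r)\df r\sim\Psi_2(v)G(s).
$$

The rest of the line contributes $o(G(s))$. Indeed, the region $|y|>e^{-s'}$ gives at
most $C\delta^2J(s'+1)\leq C\delta^2J(s')$. Put $t=\min\{s,\bar t\}$. The region
$|y|<e^{-s''}$ gives at most
$$
C\delta^2\big(J(t)-J(s''-1)+e^{2t}m(t)\big).
$$
This follows from part 1 of Lemma \ref{L3}, combined with \eqref{inner} if
$s<\bar t$. Finally, $e^{2t}m(t)=(2-\beta(t))J(t)=o(J(s))$.
\end{proof}

\begin{prop}\label{P2}
Let \textbf{S} hold. Let $L_n'$ be the likelihood ratio built with a rate
$\rho_n'\to0$, and put $s_n'=\log(1/(h\rho_n'))$. Suppose that
$\beta(s_n')\to\beta$ and $nG(s_n')\to\sigma\in[0,\infty]$. If $\sigma<\infty$, then
$L_n'$ converges, in the sense of Theorem \ref{T1}, to the process $L^\beta$ built
with $\sigma\vk$ in place of $\vk$. If $\sigma=\infty$, then $L_n'(u)\to0$ in
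probability for $u\neq0$.
\end{prop}

\begin{proof}
Put
$$
\xi_j=\prod_i\Big(\frac{p^{\theta+\rho_n'u_i}}{p^\theta}(X_{(j-1)h},X_{jh})\Big)^{\lambda_i},
\qquad\psi_j=\psi(X_{(j-1)h}),\qquad
\Xi_n=\prod_{j=1}^n\xi_j=\prod_iL_n'(u_i)^{\lambda_i}.
$$
Let $\E_j$ denote conditioning on the noise up to time $jh$. Then
$\E_{j-1}\xi_j=1-\psi_j$, and $\E_{j-1}\xi_j^{1/(1-\lambda_0)}\leq1$ by H\"older's
inequality. In particular, the $\Xi_n$ are uniformly integrable. By Proposition
\ref{P1} and \textbf{S},
$$
\frac1{nG(s_n')}\sum_j\psi_j\to\overline\Psi\in(0,\infty)\quad\text{in probability}.
$$
Since $\E\,\Xi_n\exp\sum_j\psi_j\leq1$, this settles the case $\sigma=\infty$.

Let $\sigma<\infty$. Condition \textbf{S} implies
$n^{-1}\max_jw(X_{(j-1)h})^2\to0$. Hence $\max_j\psi_j\to0$ and
$\prod_j(1-\psi_j)\to e^{-\sigma\overline\Psi}$ in probability. We introduce a
predictable time $\tau$. For non-random $\vk$ it is the first $j$ with $\psi_j>1/2$
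or $\psi_1+\dots+\psi_j>\sigma\overline\Psi+1$. For $nh=T$ it is the first $j$ with
$|X_{(j-1)h}|>N$. Put $\tilde\xi_j=\xi_j/(1-\psi_j)$ for $j<\tau$, and
$\tilde\xi_j=1$ otherwise. The variables $\tilde\Xi_n=\prod_{j\leq n}\tilde\xi_j$
have mean one and are bounded in $L_{1/(1-\lambda_0)}$. On $\{\tau>n\}$ we have
$\Xi_n=\tilde\Xi_n\prod_j(1-\psi_j)$. For non-random $\vk$, $\P(\tau>n)\to1$, and so
$\E\Xi_n\to e^{-\sigma\overline\Psi}$.

For $nh=T$ we show that $\tilde\Xi_n\to1$ weakly in $L_1$. It is enough to test
against $\Upsilon=\exp\{-\sum_{t\leq T}g(t,\Delta Z_t)\}$, where $g\geq0$ vanishes
for $|u|\leq\eta$ with some $\eta>0$. Indeed, these variables form a multiplicative
class which generates the $\sigma$-field of the noise. Such an $\Upsilon$ is a
product of independent factors, one for each step. The $j$-th factor equals $1$
outside the event $\Omega_j$ that this step contains a jump larger than $\eta$ in
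modulus. By telescoping, $\E\tilde\Xi_n\Upsilon\to\E\Upsilon$ will follow from
\begin{equation}\label{stab}
\E_{j-1}\big[|\tilde\xi_j-1|;\Omega_j\big]=o(1/n)\quad\text{uniformly}.
\end{equation}

For $j<\tau$ we have $\psi_j\P(\Omega_j)=O(n^{-2})$, so we may replace $\tilde\xi_j$
by $\xi_j$. Let $Y$ be the residual of the $j$-th step, and put
$\eps=n^{-2/\lambda_0}$. The density of $\mu$ is bounded on $|u|>\eta$, and
$T_t'\geq c$. By the Mecke formula, $\Omega_j\cap\{|Y|\leq\eps\}$ therefore has
conditional probability at most $C\eps$. By H\"older's inequality its contribution to
\eqref{stab} is $O(\eps^{\lambda_0})=O(n^{-2})$. By Lemma \ref{L3} and \eqref{outer},
the contribution of $\{|Y|>\eps\}$ is at most
$$
\sum_i\int_{|y-\varphi_h^\theta|>\eps}|p^{\theta+\rho_n'u_i}-p^\theta|\,\df y
\leq C\rho_n'(1+h/\eps).
$$
As $G(s_n')\to0$, \eqref{poly} shows that $\rho_n'$ decays faster than any power of
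$h=T/n$. This proves \eqref{stab}. Restricting to $\{\sup_{t\leq T}|X_t|\leq N\}$ and
letting $N\to\infty$, we get
$\E\Xi_n\Upsilon\to\E e^{-\sigma\overline\Psi}\Upsilon$ for every bounded $\Upsilon$.

The vectors $(L_n'(u_i))_i$ are tight, because their means do not exceed one. The law
of a non-negative integrable vector is determined by the mixed moments
$\E\prod_{i\in I}L_i^{\lambda_i}$, taken over all index sets $I$ and all
$\lambda_i>0$ with $\sum_I\lambda_i<1$. This follows from uniqueness of Laplace
transforms and inclusion--exclusion. Comparison with \eqref{HT} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{poly}, $\rho_n\to0$. Part 1 is thus Proposition \ref{P2} with $\sigma=1$,
and it gives the sufficiency in part 2.

Conversely, let LAMN hold with a rate $\rho'_n$. Every subsequence has a further one
along which $\beta(s_n')\to\beta$ and $nG(s_n')\to\sigma$. By Proposition \ref{P2},
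$0<\sigma<\infty$. A mixed normal limit $L$ is positive and satisfies
$$
\log L(3)-3\log L(2)+3\log L(1)=0.
$$
This excludes $\beta<2$. Indeed, if $\beta=0$, or if the noise is one-sided and
$\beta<2$, then $L^\beta(1)L^\beta(-1)=0$ with positive probability. In the other
cases the displayed combination is, given $\vk$, either infinitely divisible with a
non-zero L\'evy measure or a non-degenerate Gaussian variable.

Hence $\beta=2$. Then $nG(s_n'+\tau)\to\sigma e^{-2\tau}$, so $s_n-s_n'$ is bounded,
and $\beta_n\to2$ by Lemma \ref{L1}.
\end{proof}

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $m\leq F$ and $\alpha(\infty)=\infty$, $J(\infty)$ is finite. By Lemma
\ref{L1} there are intervals $[s',s'']$ on which $\alpha\to\alpha_*$ and which carry
a fraction $1-o(1)$ of $J(\infty)$. As in the case $\beta=2$ of Proposition
\ref{P1}, Lemma \ref{L4} shows that the integral of $f'^2/f$ over
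$e^{-s''}\leq|y|\leq e^{-s'}$ is $(d_2+o(1))J(\infty)$. By part 1 of Lemma \ref{L3},
the rest of the integral is at most
$$
C\big(J(s')+J(\bar t)-J(s'')+e^{2\bar t}m(\bar t)\big)=o(J(\infty)).
$$

Now $\prt_\theta p^\theta=-\prt_\theta\varphi_h^\theta\,f'+\prt_\theta f$, and
therefore
$$
\sqrt{I_h(x)}=h\,|\dot a(x)+O(hw)|\,\big((d_2+o(1))J(\infty)\big)^{1/2}+O(w).
$$
As $h^2J(\infty)\to\infty$ by \eqref{poly}, the first formula follows. The second
follows from \eqref{rate} and \textbf{S}. The statements about $e_n$ follow from
parts 1 and 2 of Lemma \ref{L1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
1. Here $\alpha(s)=2hs$ for large $s$, and $\log n=\int_0^{s_n}\beta(s)\df s+O(1)$.
By Lemma \ref{L1}, $\alpha(s_n)\to\alpha$, where
$$
2c=\int_0^\alpha\min\{b(a),2\}\df a.
$$
Solving this equation gives the limits of $\beta_n$.

For two-sided noise, $B(r)\sim B(\infty)\sim\sqrt{\pi/h}\,e^{1/(4h)}$ uniformly on
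$\{\alpha(r)\geq5/4\}$. This set carries a fraction $1-o(1)$ of $J(\infty)$, and on it
$$
e^{2r}m(r)\sim\sqrt{h/\pi}\;e^{7/(8h)}\exp\Big\{-2h\Big(r-\frac3{4h}\Big)^2\Big\}.
$$
This gives the asymptotics of $J(\infty)$. At $s=\frac3{4h}+\frac z{2\sqrt h}$, the
ratio $J(s)/J(\infty)$ tends to the standard normal distribution function at $z$,
while $-\log G(s)=\frac5{8h}+\frac z{\sqrt h}+O(1)$. The claim about $e_n$ follows by
monotonicity.

2. Where $\alpha(s)$ stays in a compact subset of $(0,\infty)$, we have
$q\sqrt s\sim\log n$ and $\alpha'/\alpha\sim q^2/(2\log n)$. For small $\eta$,
$$
-\log G(t_\eta)=h\Lambda(t_\eta)+O(1)\sim2\eta q^{-2}\log n.
$$
Integrating $\beta(s)$ from $t_\eta$ onwards, we get $\alpha(s_n)\to\alpha$, where
$$
\frac{q^2}2=\int_0^\alpha\min\{b(a),2\}\frac{\df a}a.
$$
The integral equals $1$ at $\alpha=1$ and $2-\log\frac32$ at $\alpha=\frac32$.
\end{proof}

\section{Proof of Theorem \ref{T3}}

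We follow the method of \cite[Chapter I]{IH}. The parameter set may be
superpolynomially large in the local scale, so we first need a growth estimate.

\begin{lem}\label{L5}
Under the assumptions of Theorem \ref{T3}, $s_n=O(\log^2n)$ and
$$
nG(s_n-t)\geq c\min\{e^{ct},\sqrt n\},\qquad t\geq0.
$$
\end{lem}

\begin{proof}
Put $s^*=\min\{s_n,t_{1/2}\}$ and $\ell=h\Lambda(s^*)$. By Lemma \ref{L1},
$\alpha(s^*)\geq a$ for some $a>0$, $\beta(s)\geq1/4$ for $s^*<s<s_n$, and
$G\asymp F$ on $(-\infty,s^*]$. This proves the bound for $t\leq s_n-s^*$. It also
gives
\begin{equation}\label{star}
\tfrac14(s_n-s^*)\leq\log\big(nG(s^*)\big)=\log n-\ell+O(1).
\end{equation}

Let $\log\Lambda$ be concave on $[s_0,\infty)$. Then
$h\Lambda(s^*-\tau)\leq\ell e^{-a\tau/\ell}$ for $0\leq\tau\leq s^*-s_0$. Taking
$\tau=s^*-s_0$ and using $h\geq c/n$ and \eqref{star}, we get $s_n=O(\log^2n)$.
Moreover, for all $\tau\geq0$,
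$$
\log\frac{G(s^*-\tau)}{G(s^*)}\geq\tfrac12\min\{a\tau,\ell\}-C.
$$
Together with \eqref{star} this proves the bound for $t=s_n-s^*+\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $\theta$. Let $g(x,\theta')=(a_{\theta'}(x)-a_\theta(x))/(\theta'-\theta)$,
extended by $\dot a(x)$ at $\theta'=\theta$. For every $N$ and small $h$,
\begin{equation}\label{low}
H^2(\theta,\theta';x)\geq c_NG\Big(\log\frac1{h|\theta'-\theta|}\Big)
\quad\text{if }|x|\leq N,\ |g(x,\theta')|\geq1/N.
\end{equation}
To see this, consider a sequence along which the ratio of $H^2$ to $G$ tends to zero,
and pass to a subsequence on which $x$, $\theta'$ and the index converge. If
$\theta'\to\theta$, we contradict Proposition \ref{P1} with $l=1$ and
$\lambda_0=\lambda_1=1/2$. Otherwise
$|\varphi_h^{\theta'}-\varphi_h^\theta|\geq ch$, while $Y/h\to0$ in probability by
Lemma \ref{L3} and \eqref{poly}. Then $H^2\to2$, again a contradiction.

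Let $\mathcal A_n$ be the event that $\sum_jw(X_{(j-1)h})^2\leq Nn$ and that, for each
$\theta'\in\overline\Theta$, at least $n/N$ of the points $X_{(j-1)h}$ satisfy the
restrictions in \eqref{low}. Approximate the indicator of these restrictions from
below by continuous functions. Condition \textbf{S}, identifiability and the
compactness of $\overline\Theta$ then show that $\liminf_n\P^\theta(\mathcal A_n)\to1$
as $N\to\infty$.

For large $n$, for $u,v\in\rho_n^{-1}(\Theta-\theta)$ and for every $p$,
\begin{align}
\E^\theta\Big[\big(\sqrt{L_n(u)}-\sqrt{L_n(v)}\big)^2;\mathcal A_n\Big]
&\leq C|u-v|^{\beta/2},&&|u-v|\leq1,\label{b1}\\
\E^\theta\big[\sqrt{L_n(u)};\mathcal A_n\big]&\leq C_p|u|^{-p},&&|u|\geq1.\label{b2}
\end{align}
To prove \eqref{b1}, stop the sample before the step at which the running sum of $w^2$
exceeds $Nn$. The left-hand side is at most the squared Hellinger distance between the
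two laws of the stopped sample. This distance does not exceed any deterministic upper
bound for the sum of the one-step squared distances. By \eqref{H} and Lemma \ref{L1},
such a bound is $CnG(s_n-\log|u-v|)\leq C|u-v|^{\beta/2}$.

To prove \eqref{b2}, use
$$
\E^\theta\sqrt{L_n(u)}\exp\Big\{\frac12\sum_jH^2(\theta,\theta+\rho_nu;X_{(j-1)h})\Big\}\leq1.
$$
By \eqref{low} and Lemma \ref{L5}, on $\mathcal A_n$ the sum is at least
$c\min\{|u|^c,\sqrt n\}$. It remains to note that $\log|u|\leq s_n+C=O(\log^2n)$.

Extend $L_n$ by zero outside $\rho_n^{-1}(\Theta-\theta)$. On a unit interval
$[j,j+1]$ with $|j|\geq2$, approximate $\sqrt{L_n}$ by a step function with mesh
$\eta$. By \eqref{b1} and \eqref{b2},
$$
\E^\theta\Big[\Big(\int_j^{j+1}L_n\Big)^{1/2};\mathcal A_n\Big]
\leq C_p\eta^{-1/2}|j|^{-p}+C\eta^{\beta/4}.
$$
With $\eta\asymp|j|^{-p}$ this is $O(|j|^{-p\beta/4})$. Hence the tails of
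$\int(1+u^2)L_n(u)\df u$ are uniformly small in probability. On bounded intervals the
same approximation reduces convergence to Theorem \ref{T1}. Thus
$L_n\Rightarrow L^\beta$ in $L_1(\R,(1+u^2)\df u)$.

By \eqref{b1}, $L^\beta$ is continuous in probability. As $L^\beta(0)=1$, we have
$\int L^\beta>0$ a.s. The rescaled posterior density $q_{n,\theta}=L_n/\int L_n$
therefore converges in law, in the same space, to $q_\theta=L^\beta/\int L^\beta$. This
gives the limit law of $\tilde\theta_n$, and hence the equality in \eqref{opt} for this
estimator.

For the lower bound, apply the same result with the uniform prior on $U$. Put
$\ell_N(z)=\min\{z^2,N\}$. By Bayes' formula,
\begin{equation}\label{bayes}
\int_U\E^\theta\ell_N\Big(\frac{T_n-\theta}{\rho_n}\Big)\df\theta
=\int_U\E^\theta\int\ell_N\Big(\frac{T_n-\theta}{\rho_n}-u\Big)
q_{n,\theta}(u)\,\df u\,\df\theta.
\end{equation}
The functional $q\mapsto\inf_t\int\ell_N(t-u)q(u)\df u$ is bounded and $L_1$-continuous
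on probability densities. As $N\to\infty$ it increases to the variance of $q$. So the
left-hand side of \eqref{opt} is at least
$\int_U\E\operatorname{Var}(q_\theta)\df\theta$, which is positive.

Finally, take for $T_n$ in \eqref{bayes} the posterior mean, let $n\to\infty$, and then
let $N\to\infty$. This gives
$\int_U\E\zeta_\theta^2\df\theta=\int_U\E\operatorname{Var}(q_\theta)\df\theta$, and
\eqref{opt} is proved.
\end{proof}

\end{document}
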